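# Parsimony and exhaustivity for any number of attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romagnoni, Ribot, Bennequin and Touboul proposed that a cortical map takes every value near a singular point (exhaustivity) while its level sets have as few components as possible (parsimony). They derived the pinwheel for a periodic attribute and the dipole for a real one. We determine the least redundancy at small scales for continuous exhaustive maps from the punctured disc to any connected smooth $n$-manifold without boundary. It is $n+1$, and the circle is the only exception. We also show that pinwheels and dipoles are forced one step above the minimum. An exhaustive $C^1$ map without critical points is locally conjugate to the dipole if it is real-valued with redundancy at most 3. It is locally conjugate to the pinwheel if it is circle-valued with odd winding number and redundancy at most 2. Both thresholds are sharp, and weaker forms hold for merely continuous maps. Finally, a continuous map representing all pairs of orientation and spatial frequency near a point has least redundancy 3. Whenever its redundancy is finite, that of each attribute alone is infinite.

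---

The early visual cortex represents several attributes of a stimulus on one two-dimensional sheet. Preferred orientation (OR) is arranged in pinwheels, and optical imaging in the cat indicates that preferred spatial frequency (SF) forms dipoles at the same points [2]. Romagnoni, Ribot, Bennequin and Touboul [1] explained both patterns by minimizing the *topological redundancy*, the largest number of connected components of a level set. Their main theorem identifies the minimum as 1 for a periodic attribute and 2 for a real one, with the pinwheel and the dipole as minimizers. Their proof for the dipole assumes that level sets are smooth curves, and it holds up to isolated defects.

That theorem treats one attribute at a time, and only exact minimizers. Other approaches regard the cortex as a sheet covering a feature space of higher dimension [3]. OR and SF together range over a cylinder, or over a sphere in the model of [4]. This raises two questions. What is the minimum for such spaces? Does universality survive when parsimony is imperfect?

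Two classical subjects are close to these questions. The first is the multiplicity of space-filling curves. A curve filling an $n$-cube, $n\ge2$, has a point of multiplicity at least $n+1$, and this is optimal (Pólya [5], Lebesgue [6], Hurewicz [7]; see also [8]). These results concern maps that depend on the polar angle alone, and such maps cannot cover a noncompact attribute space. The second is the topology of regular families of plane curves and of isolated critical points [9–11], where a local structure of the level sets is given in advance.

Here we find the minimum for every connected smooth attribute manifold without boundary, assuming only continuity away from the singular point. The components of level sets that reach this point turn out to be cyclically ordered, however irregular they are. This order gives the lower bound and the universality statements. A construction with trees gives the matching upper bound.

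## I. RESULTS

### A. Minimal redundancy and universal topologies

Let $\Omega$ be the closed unit disc and $\mathbb S^1=\mathbb R/\pi\mathbb Z$. A *disc* means a closed Jordan domain $D\subset\operatorname{int}\Omega$ with $0$ in its interior. We write $D^\times=D\setminus\{0\}$.

A continuous map $F:\Omega^\times\to M$ is *exhaustive* if it is surjective on every $D^\times$. Its redundancy on $D$ is the supremum over $m\in M$ of the number of components of $F^{-1}(m)\cap D$. Its *redundancy at small scales*, $\rho(F)$, is the least $k\le\infty$ such that the redundancy is at most $k$ on discs of arbitrarily small diameter. These are the notions of hypotheses (H2) and (H3) in [1].

Components of level sets that stay away from $0$ are called *defects*. We speak of a pinwheel or a dipole *up to defects* when the other components are arranged as for $\frac12\arg z$ or $\operatorname{Re}(1/z)$. Definition 2 makes this precise.

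**Theorem 1.** *Let $M$ be a connected smooth manifold without boundary, of dimension $n\ge1$. All maps below are continuous on $\Omega^\times$ and exhaustive.*

1. *The minimum of $\rho(F)$ over maps $F$ with values in $M$ is $n+1$, unless $M$ is a circle, in which case it is $1$.*

2. *Let $f$ take values in $\mathbb S^1$. If $\rho(f)=1$, then $f$ is a pinwheel up to defects on every small enough disc. If $\rho(f)=2$ and the winding number of $f$ is odd, the same holds apart from countably many levels. In both cases, if $f$ is $C^1$ without critical points near $0$, there is a homeomorphism $\Psi$ between neighborhoods of $0$, fixing $0$, with*
$$f\circ\Psi(z)=\tfrac12\arg z.$$

3. *Let $g$ take values in $\mathbb R$. If $\rho(g)=2$, then $g$ is a dipole up to defects on every small enough disc. If $\rho(g)=3$, the same holds apart from countably many levels. If $\rho(g)\le3$ and $g$ is $C^1$ without critical points near $0$, there is such a homeomorphism $\Psi$ with*
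$$g\circ\Psi(z)=\operatorname{Re}(1/z).$$

4. *Let $F$ take values in $M$, with $n\ge2$ and $\rho(F)<\infty$. Then $F(\partial D)$ has nonempty interior for every small enough disc $D$, so $F$ is not locally Hölder of any exponent $\alpha>1/n$. Moreover, $\rho(\lambda\circ F)=\infty$ for every submersion $\lambda$ from $M$ to $\mathbb R$ or $\mathbb S^1$.*

Parts 2 and 3 are proved in Appendix A. The lower bound and part 4 are proved in Appendix B, and minimizers are constructed in Appendix C.

The cases $\rho(f)=1$ and $\rho(g)=2$ give the universality statement of [1] at small scales, with no assumption on the regularity of level sets. The thresholds cannot be raised. Indeed, with $z=re^{i\phi}$, the following exhaustive maps have no critical points and are neither pinwheels nor dipoles:

- $\operatorname{Re}(z^{-2})$, with $\rho=4$;
- $\frac12(\phi+2\sin\phi+r)$, with winding number 1 and $\rho=3$;
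- $\phi \bmod \pi$, with winding number 2 and $\rho=2$.

Small scales are needed even for the pinwheel, although [1] states that case on a single disc. The map $2\arctan\max(\operatorname{Re}(1/z)-1,0)$ to $\mathbb S^1$ is exhaustive and has connected level sets in $\Omega^\times$, but its winding number is zero.

### B. Joint representation of two attributes

A pair $(f,g)$ of OR and SF maps can be exhaustive in two senses. If each attribute is exhaustive and parsimonious on its own, parts 2 and 3 give the pinwheel-dipole architecture of [1].

If every *combination* of OR and SF must occur near $0$, the attribute space is $\mathbb S^1\times\mathbb R$, and the least redundancy is exactly 3. By part 4, finite joint redundancy then forces $\rho(f)=\rho(g)=\infty$. So a pair in which either attribute is parsimonious must miss some combinations near $0$ or have infinite joint redundancy.

The exponent $1/2$ is sharp for pairs of finite redundancy. Concatenated translates of Hilbert's curve give a locally $1/2$-Hölder surjection $\mathbb R\to\mathbb S^1\times\mathbb R$ of bounded multiplicity. Its composition with $\operatorname{Re}(1/z)$ is exhaustive and has finite redundancy.

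## II. DISCUSSION

The value 2 for the dipole is the first case of the rule $n+1$, and the pinwheel is the only exception to that rule. The dipole also needs less than optimality. Among exhaustive $C^1$ real-valued maps without critical points, any other topology at least doubles the redundancy.

For several attributes, no locally Lipschitz map is both jointly exhaustive and of finite redundancy. A smooth model based on these two principles therefore cannot impose them on combinations of attributes, which supports the choice made in [1]. We do not classify the minimizers for $n\ge2$, and we do not determine whether a minimizer can always attain the Hölder exponent $1/n$.

## III. MATERIAL AND METHODS

Besides Baire's theorem and invariance of domain, we use the following classical facts. A *continuum* is a compact connected metric space.

**(T1) Continua [12].** If $A$ is a nonempty proper subset of a continuum, the closure of each component of $A$ meets the frontier of $A$. In a compact metric space, every sequence of continua has a subsequence converging to a continuum in the Hausdorff metric. In such a space, a closed set disjoint from a component lies in a clopen set disjoint from that component.

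**(T2) The plane [13].** If two pairs of points alternate on $\partial D$, a path in $D$ joining one pair meets every continuum in $D$ containing the other. If the union of two disjoint closed subsets of the plane separates two points, then one of the subsets does (Phragmén–Brouwer).

**(T3) Lebesgue's covering theorem [6].** In a finite closed cover of $[0,1]^n$ by sets of diameter less than 1, some $n+1$ sets have a common point.

**(T4) Dendrites [12].** A *dendrite* is a locally connected continuum containing no simple closed curve. Equivalently, it is homeomorphic to a compact metric tree. Dendrites embed in the plane. An inverse limit of finite trees under surjections with connected fibers is a dendrite. Pairwise intersecting subcontinua of a dendrite have a common point. The *order* $\operatorname{ord}x$ is the number of components of the complement of $x$, and points of order 1 are *endpoints*.

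**(T5) Boundary values [14, Ch. 2].** Let $X$ be a plane dendrite with more than one point, and $\mathbb T$ the unit circle. The exterior Riemann map has a continuous surjective boundary map $q:\mathbb T\to X$. Distinct components of $\mathbb T\setminus q^{-1}(x)$ are sent onto distinct components of $X\setminus\{x\}$. When $\operatorname{ord}x$ is finite, it equals $\#q^{-1}(x)$.

**(T6) Dual cells.** A smooth $n$-manifold has a piecewise linear triangulation [15]. The dual cells form a locally finite decomposition whose closed cells are balls. Each vertex of this decomposition lies on $n+1$ edges.

## Appendix A: Universality of pinwheels and dipoles

### 1. Spokes, pinwheel and dipole topologies

Fix a continuous map $F$ and a disc $D$. A component of $F^{-1}(m)\cap D$ is *essential* if it accumulates at $0$. An essential component that meets $\partial D$ is a *spoke*, and its points on $\partial D$ are its *feet*. Let $\mathcal E_m$ be the union of the essential components of value $m$. Put
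$$\mathcal E=\bigcup_m\mathcal E_m,\qquad K=K(D)=\mathcal E\cap\partial D.$$
For $j\ge2$, let $D_j$ be the round disc of radius $1/j$ centered at $0$.

**Definition 2.** A map $f$ is a *pinwheel up to defects* on $D$ if each level has exactly one essential component, this component is a spoke, and the values of the spokes turn monotonically once around $\mathbb S^1$ along $\partial D$.

A map $g$ is a *dipole up to defects* on $D$ if there are $c_-<c_+$ with the following properties.

- (i) Along $\partial D$, the values of the spokes rise monotonically from $c_-$ to $c_+$ and then fall back monotonically.
- (ii) Each level in $(c_-,c_+)$ has exactly two essential components, and both are spokes.
- (iii) Each level $t\notin[c_-,c_+]$ has exactly one essential component $L_t$. It misses $\partial D$, and it separates $L_s$ from $\partial D$ exactly when $s>t>c_+$ or $s<t<c_-$.

Property (iii) describes the two families of nested loops in [1].

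**Lemma 3.**

- (a) *$\mathcal E_m\cup\{0\}$ is the component of $0$ in the compact set $(F^{-1}(m)\cap D)\cup\{0\}$.*
- (b) *$\mathcal E$ is closed in $D^\times$. In particular $K$ is compact.*
- (c) *If $D'\subset D$, every essential component $E$ in $D$ with $E\not\subset\operatorname{int}D'$ contains a spoke of $D'$.*

*Proof.* (a) If $C$ is the component of $0$, each component of $C\setminus\{0\}$ accumulates at $0$ by (T1). The other inclusion is clear.

(b) Let $x_i\to x\ne0$, with $x_i$ in an essential component $E_i$. A subsequence of the continua $E_i\cup\{0\}$ converges to a continuum containing $0$ and $x$. Away from $0$, the map $F$ equals $F(x)$ on this continuum. Apply (a).

(c) By (T1), the component of $0$ in $(E\cup\{0\})\cap D'$ meets $\partial D'$. Apply (a) in $D'$. ∎

Let $N(m)$ be the supremum, over all discs, of the number of essential components of value $m$. By (c),
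$$N(m)\le\rho(F). \tag{1}$$
When $N(m)$ is finite, every small enough disc has exactly $N(m)$ spokes of value $m$.

If $F$ is exhaustive and $\rho(F)<\infty$, then $N(m)\ge1$ for all $m$. Indeed, on a disc of finite redundancy, one of the finitely many components of the level must accumulate at $0$. Every level then has an essential component in every disc.

**Lemma 4.** *Suppose $D$ has at least two spokes. For each spoke $S$ there is a closed arc $I_S\subset\partial D$, possibly a point, with ends in $S$ and $I_S\cap K=S\cap\partial D$. These arcs are pairwise disjoint.*

*Proof.* We claim that $K\setminus S$ lies in one component of $\partial D\setminus S$. Otherwise two feet $x,y$ of $S$ alternate with feet of spokes $S',S''$ different from $S$. The continuum $C=S'\cup\{0\}\cup S''$ misses the connected set $S$. As $D\setminus C$ is locally path connected, it contains a path from $x$ to $y$. This contradicts (T2).

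Let $I_S$ be the complement of that component. If two such arcs met, one would contain an end of the other, and hence a foot of a different spoke. ∎

We call $I_S$ the *base* of $S$.

### 2. The profile of a single attribute

In the rest of this appendix, $M$ is $\mathbb R$ or $\mathbb S^1$. For $M=\mathbb R$, the lift of a value or a map means that value or map itself. The next lemma says that intermediate values are attained on essential components. Its proof uses the classical method of maps to the circle, due to Borsuk and Eilenberg.

**Lemma 5.** *Let $F:D^\times\to M$ be continuous, and let $\gamma$ be a path in $D^\times$ with ends in $\mathcal E$. Let $t$ differ from the values of $F$ at these ends. If a lift of $t$ lies between the end values of a real lift of $F\circ\gamma$, then $\gamma$ meets $\mathcal E_t$.*

*Proof.* Suppose not, and put $L=(F^{-1}(t)\cap D)\cup\{0\}$. By Lemma 3(a) and (T1), $L$ has a clopen subset $L_0$ that contains $L\cap\gamma$ but not $0$. Choose $V\supset L_0$ open in $D$, with $\overline V\cap L=L_0$. Choose a closed interval $J$ around $t$ that avoids the values of $F$ on the frontier of $V$ in $D$, on $\gamma\setminus V$, and at the ends of $\gamma$.

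Let $\chi:M\to\mathbb R/\mathbb Z$ be continuous, vanish off $J$, and wind once across $J$. Define $w=\chi\circ F$ on $V$ and $w=0$ elsewhere. Then $w$ is continuous on all of $D$, so it has a real lift.

The two essential components through the ends of $\gamma$, together with $0$, form a connected set on which $w=0$. The lift therefore has equal values at the two ends. But $w=\chi\circ F$ along $\gamma$. So the increment of the lift is, up to sign, the number of lifts of $t$ between the end values. This number is not zero. ∎

**Proposition 6.** *Suppose $D$ has at least two spokes. Then $F|_K$ extends to a continuous map $h_D:\partial D\to M$ that is constant on each component of $\partial D\setminus K$. This map is homotopic to $F|_{\partial D}$. Each component of $h_D^{-1}(t)$ contains the base of a spoke of value $t$, so there are at most $N(t)$ components.*

*Proof.* Consider a component of $\partial D\setminus K$. By Lemma 5, a lift of $F$ along it has equal values at its two ends. Replace $F$ on this arc by its end value, and do so on every such arc.

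Only finitely many of the arcs exceed any given diameter, so the resulting map is continuous. Linear interpolation of the lifts gives the homotopy. Finally, $h_D$ is constant on each base, and each component of a level of $h_D$ meets $K$. ∎

We call $h_D$ the *profile*. If $F$ is exhaustive and $\rho(F)<\infty$, the profile is defined and nonconstant on every small enough disc.

### 3. Universality of the pinwheel

**Proposition 7.** *The assertions up to defects in Theorem 1(2) hold, and the winding number is $\pm1$.*

*Proof.* Let $D$ be small. The degree $d$ of $h_D$ is the winding number of $f$. Each level of $h_D$ has at least $|d|$ components. If $d=0$, some level has at least two, since $h_D$ has a nonconstant real lift. Under either hypothesis, (1) therefore gives $d=\pm1$.

If the lift of $h_D$ to the real line were not monotone, some level would have three components. So $h_D$ is monotone of degree $\pm1$, and every level has a spoke. This spoke is the only essential component whenever $N(t)=1$, which holds for all $t$ if $\rho(f)=1$.

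If $\rho(f)=2$, discard the countably many values that some $h_{D_j}$ takes on a nondegenerate arc. For any other $t$ and all large $j$, the set $h_{D_j}^{-1}(t)$ is one point. Hence $N(t)=1$. ∎

### 4. Universality of the dipole

A nonconstant real profile has a level with at least two components. Hence $\rho(g)\ge2$ for every exhaustive real-valued $g$.

**Proposition 8.** *The assertions up to defects in Theorem 1(3) hold, and $N(t)\ge2$ for every $t$.*

*Proof.* Let $D$ be small, and let $c_\pm=c_\pm(D)$ be the extreme values of $h_D$. Split $\partial D$ at a minimum point and a maximum point. Suppose $h_D$ is not monotone on one of the two arcs. Then some level in $(c_-,c_+)$ has three components on that arc and a fourth on the other. This contradicts $\rho(g)\le3$ and proves (i).

Since $c_\pm(D_j)\to\pm\infty$, we have $N(t)\ge2$ for all $t$. If $\rho(g)=2$, equality always holds. If $\rho(g)=3$, it holds outside the countably many values that some $h_{D_j}$ takes on a nondegenerate arc.

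We now fix a level with $N(t)=2$. Property (ii) follows from Proposition 6. For (iii), we may assume $t>c_+$, so that $\mathcal E_t$ misses $\partial D$. Fix a spoke $S$ of $D$.

*Claim.* Suppose a component $L$ of $\mathcal E_t$ separates another essential component $E$ from $\partial D$. In a small disc $D'$, let $x\in E$ and $y\in S$ be feet of spokes. Then each arc of $\partial D'$ between $x$ and $y$ contains a foot of a spoke of $D'$ lying in $L$, and these two spokes are distinct.

To prove the claim, define on $D^\times$
$$v=\pm\frac{\operatorname{dist}(\cdot,L)}{\operatorname{dist}(\cdot,L)+\operatorname{dist}(\cdot,E\cup S)}.$$
The sign is $+$ on the component of $D^\times\setminus L$ containing $E$, and $-$ elsewhere. This function is continuous, its zero set is $L$, and it equals $1$ on $E$ and $-1$ on $S$. Lemma 5, applied to $v$ in $D'$ along each arc, gives the two spokes. They are distinct by Lemma 4. This proves the claim.

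Let $E$ be an essential component of value $s>t$. Any path in $D^\times$ from $E$ to $\partial D$ can be prolonged along $\partial D$ to a foot of $S$, so it meets $\mathcal E_t$ by Lemma 5. Apply (T2) in the plane $\widehat{\mathbb C}\setminus\{0\}$. One of the at most two components of $\mathcal E_t$, say $L$, separates $E$ from $\partial D$.

By the claim, $L$ contains two spokes of each small disc. Another component of $\mathcal E_t$ would contain a third, so $\mathcal E_t=L$. Thus $L_t=L$ is unique, and it separates every essential component of higher value from $\partial D$.

Suppose $L_t$ also separated an essential component of lower value from $\partial D$. By the claim, two points where $h_{D'}=t$ would alternate with two points where $h_{D'}<t$. This contradicts (i) for $D'$. ∎

### 5. Proof of the normal forms

Let $F$ be $f$ or $g$ as in Theorem 1(2) or 1(3). After rescaling, assume that $F$ is $C^1$ without critical points on the open punctured unit disc.

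Let $\psi_\tau$ be the flow along the level curves with speed $|z|(1-|z|)$, keeping higher values on the left. The vector field is continuous, and its solutions are unique because they stay on $C^1$ level curves. The flow is therefore continuous, and the choice of speed makes it complete. We use it to build coordinates, as is customary for regular curve families [9].

*Step 1: there are no exceptional levels.* On a disc of finite redundancy, a level has finitely many components. Each noncompact one is a half-orbit tending to $0$, or a full orbit tending to $0$ in both directions. So near $0$ the level $t$ consists of $N(t)$ disjoint half-orbits. Call a half-orbit *incoming* if it tends to $0$ in forward time, and *outgoing* otherwise.

Count their signed crossings with a small transverse circle. Up to sign, the number of incoming half-orbits minus the number of outgoing ones is the winding number for $f$, and zero for $g$.

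For $f$, we have $1\le N(t)\le2$, so $N(t)=1$. For $g$, we have $2\le N(t)\le3$, so $N(t)=2$, with one half-orbit of each kind. The proofs of Propositions 7 and 8 now apply to every level.

*Step 2: sections.* Fix a small disc $D$. For $f$, call the family of all spokes $(S_t)_{t\in\mathbb S^1}$ a *fan*. For $g$ there are two fans, indexed by $t\in(c_-,c_+)$. They consist of the spokes with feet on the rising arc and on the falling arc. Every spoke of a fan is a half-orbit.

Fix a fan and a value $t$. Choose $x\in S_t$ between $0$ and the foot nearest to $0$ along $S_t$. Let $t_i\to t$. Any Hausdorff limit of the sets $S_{t_i}\cup\{0\}$ is a subcontinuum of the arc $\mathcal E_t\cup\{0\}$. It contains $0$ and a foot of $S_t$, so it contains $x$. Hence $\operatorname{dist}(x,S_s)\to0$ as $s\to t$.

Take a chart at $x$, inside $\operatorname{int}D$, in which $F$ is a coordinate and each level is one segment. For $s$ near $t$, the spoke $S_s$ contains the corresponding segment. This gives a continuous local section $\sigma(s)\in S_s$.

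If $S_t$ were incoming and the $S_{t_i}$ outgoing, continuity of the flow would keep the whole orbit of $\sigma(t)$ in $D$. Then $S_t$ would not be a half-orbit. The reverse case is the same, so all spokes of a fan have the same direction.

Two continuous sections through the same nonperiodic orbits differ by a flow time, which is continuous by the same charts. Averaging these times with a partition of unity gives a global continuous section $\sigma(t)\in S_t$ of each fan.

*Step 3: uniform convergence.* For an incoming fan, $\psi_\tau\sigma(t)\to0$ as $\tau\to+\infty$, uniformly for $t$ in compact sets.

Otherwise $y_i=\psi_{\tau_i}\sigma(t_i)\to y\ne0$, with $t_i\to t$ and $\tau_i\to+\infty$. By Lemma 3(b), $y\in\mathcal E_t$. So $y=\psi_\tau\sigma'(t)$ for some $\tau$ and the section $\sigma'$ of some fan. A chart at $y$ gives $y_i=\psi_{\tau_i'}\sigma'(t_i)$ with $\tau_i'\to\tau$. For large $i$ we have $\tau_i>\tau_i'$, and therefore
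$$\sigma'(t_i)=\psi_{\tau_i-\tau_i'}\sigma(t_i)\in S_{t_i}.$$
If $\sigma'=\sigma$, this orbit is periodic. Otherwise two distinct spokes meet. Both are impossible. Outgoing fans are treated by reversing time.

*Step 4: the pinwheel.* Reverse time if necessary so that the fan is incoming. Set $\Psi(0)=0$ and
$$\Psi(e^{-\tau+2it})=\psi_\tau\sigma(t),\qquad \tau\ge0,\quad t\in\mathbb S^1.$$
This map is injective, and it is continuous by Step 3. By invariance of domain, it is a homeomorphism onto a neighborhood of $0$. It satisfies $f\circ\Psi=\frac12\arg$.

*Step 5: the dipole.* Fix $b>\max|c_\pm(D)|$. For $|t|\ge b$, the set $L_t$ is a full orbit, and it contains all spokes of value $t$ of smaller discs. Step 2 in those discs gives local sections of the family $(L_t)$. Average them to obtain a continuous section $\sigma^0(t)\in L_t$ for $|t|\ge b$.

Choose $D'\subset D$ with $c_-(D')<-b$ and $c_+(D')>b$. Let $\sigma^+$ and $\sigma^-$ be sections of its incoming and outgoing fans. Choose affine functions $a^+,a^-$ on $[-b,b]$ such that $\sigma^\pm(t)=\psi_{a^\pm(t)}\sigma^0(t)$ at both ends of this interval. Take $R>\max|a^\pm|$. Outside the rectangle $(-b,b)\times(-R,R)$, define
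$$
\Phi(t+i\tau)=
\begin{cases}
\psi_\tau\sigma^0(t), & |t|\ge b,\\
\psi_{\tau-a^\pm(t)}\sigma^\pm(t), & |t|\le b,\ \pm\tau\ge R.
\end{cases}
$$
The map $\Phi$ is continuous and injective, and $g\circ\Phi(t+i\tau)=t$.

It also tends to $0$ at infinity. When $|t|\to\infty$, this holds because $g$ is bounded on compact subsets of $D^\times$. For bounded $t$, it follows from Step 3 in a small enough disc, since the sections involved differ by bounded times.

By invariance of domain, $\Psi(z)=\Phi(1/z)$, with $\Psi(0)=0$, is the required homeomorphism. This completes parts 2 and 3 of Theorem 1. ∎

The maps $\frac12\arg z$ and $\operatorname{Re}(1/z)$ have redundancies 1 and 2. Together with the bound $\rho(g)\ge2$, this proves part 1 for $n=1$.

## Appendix B: Redundancy of several attributes

From now on $n\ge2$. The next lemma is classical [6, 7]. We include a proof, whose first step is Whyburn's argument for irreducible maps.

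**Lemma 9.** *A continuous surjection $h$ from a compact subset $A$ of a circle onto $[0,1]^n$ has a fiber with at least $n+1$ points.*

*Proof.* By Zorn's lemma, we may assume that no proper closed subset of $A$ maps onto the cube. Every nonempty open subset of $A$ then contains a whole fiber. So the open sets $\{a:\operatorname{diam}h^{-1}(h(a))<1/j\}$ are dense. By Baire's theorem, the points that are alone in their fiber are dense in $A$.

Cut the circle into finitely many closed arcs $J_i$, using only such points or points outside $A$, so that each $h(A\cap J_i)$ has diameter less than 1. By (T3), some $m$ lies in $n+1\ge3$ of these images. The image of a cut point lies in at most two of them. So no preimage of $m$ is a cut point, and $m$ has $n+1$ distinct preimages. ∎

**Proposition 10.** *Every exhaustive map $F$ satisfies $\rho(F)\ge n+1$, and Theorem 1(4) holds.*

*Proof.* Assume $\rho(F)<\infty$. Every value has a spoke in some $D_j$, so $M$ is the union of the compact sets $F(K(D_j))$. By Baire's theorem, one of them contains a closed coordinate cube $Q$. For this $j$, Lemma 3(c) gives
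$$F(K(D))\supset Q\qquad\text{for every disc }D\subset D_j. \tag{2}$$

Fix such a disc and collapse each base to a point. The bases are disjoint closed arcs, so the quotient of $\partial D$ is a circle. The points of the image of $K$ correspond bijectively to the spokes, and $F$ induces a continuous map on this compact set. Apply Lemma 9 to the preimage of $Q$. Some value has at least $n+1$ spokes, and (1) gives $\rho(F)\ge n+1$.

By (2), $F(\partial D)$ has nonempty interior. An $\alpha$-Hölder image of a round circle has Hausdorff dimension at most $1/\alpha$, so $\alpha>1/n$ is impossible.

Finally, let $\lambda$ be a submersion. There are uncountably many $t$ for which $Q\cap\lambda^{-1}(t)$ is infinite. Each spoke of $F$ lies in a spoke of $\lambda\circ F$. So for these $t$, the spokes of $\lambda\circ F$ of value $t$ have infinitely many feet in total. By Lemma 4, only countably many spokes of $\lambda\circ F$ have more than one foot. Some value $t$ therefore has infinitely many spokes, and $\rho(\lambda\circ F)=\infty$. ∎

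## Appendix C: Construction of minimal representations

We map a dendrite into $M$ so that each value is covered at most $n+1$ times, each preimage being counted with its order. We then unfold the dendrite into the punctured disc.

### 1. From dendrites to exhaustive maps

The first step uses the familiar correspondence between trees and Thurston's laminations of the disc; see, for instance, [16]. A convex truncation of the plane then lets us remove endpoints without increasing the redundancy. This is what allows $M$ to be noncompact.

**Proposition 11.** *Let $X$ be a dendrite with more than one point, and let $Z\subset X$ be closed. Let $X^\circ$ be obtained from $X$ by removing the endpoints that lie in $Z$. Suppose $p:X^\circ\to M$ is a continuous surjection with*
$$\sum_{x\in p^{-1}(m)}\operatorname{ord}x\le k<\infty\qquad\text{for all }m\in M, \tag{3}$$
*where orders are taken in $X$. Then there is an exhaustive map $F:\Omega^\times\to M$ with redundancy at most $k$ on every round disc centered at $0$.*

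*Proof.* Take $q:\mathbb T\to X$ from (T5), and let $P_x$ be the convex hull of $q^{-1}(x)$. Every other fiber lies in a single component of $\mathbb T\setminus q^{-1}(x)$, so the sets $P_x$ are pairwise disjoint.

They cover the closed unit disc. Indeed, fix $z$ with $|z|<1$, and consider the closed arcs $I\subset\mathbb T$ whose convex hull contains $z$. Any two of them meet. By (T4), the continua $q(I)$ have a common point $x$. If $z\notin P_x$, a closed half-plane containing $z$ and missing $P_x$ would cut out such an arc disjoint from $q^{-1}(x)$, which is impossible.

Put $H=x$ on $P_x$. The graph of $H$ is closed, since each point of $P_x$ is a convex combination of three points of $q^{-1}(x)$. Thus $H$ is continuous. Extend it to the plane by $H(r\zeta)=q(\zeta)$ for $r\ge1$ and $\zeta\in\mathbb T$. Define the convex, positively homogeneous function
$$\kappa(z)=\max\Big(\tfrac12|z|,\ \sup_{\zeta\in q^{-1}(Z)}\operatorname{Re}(z\bar\zeta)\Big),$$
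omitting the supremum if $Z$ is empty.

The set $\{\kappa<1\}$ contains the open unit disc and $\mathbb T\setminus q^{-1}(Z)$. It contains no point $r\zeta$ with $r\ge1$ and $\zeta\in q^{-1}(Z)$. So $H$ maps it into $X^\circ$.

For $\frac12\le s<1$, put $A_s=\{s\le\kappa<1\}$. Fix $x\in X^\circ$. Then $P_x$ is a possibly degenerate polygon with $\operatorname{ord}x$ vertices. To each vertex $\zeta$ we attach a nonempty connected subset $C_\zeta$ of $H^{-1}(x)\cap A_s$:

- if $x\notin Z$, let $C_\zeta=\{r\zeta:r\ge1\}\cap A_s$;
- if $x\in Z$, let $C_\zeta$ be the intersection of $P_x\setminus\{\zeta\}$ with a small ball around $\zeta$.

Let $z\in P_x\cap A_s$. There is a linear form $\ell\le\kappa$ with $\ell(z)=\kappa(z)$, and a vertex $\zeta$ with $\ell(\zeta)\ge\ell(z)$. Along the segment $[z,\zeta]$ we have $\kappa\ge\ell\ge s$. By convexity, $\kappa<1$ there, except at $\zeta$ when $x\in Z$. So $z$ is joined to $C_\zeta$ within $H^{-1}(x)\cap A_s$. Points of this set outside $P_x$ already lie in some $C_\zeta$.

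Hence $H^{-1}(x)\cap A_s$ is nonempty and has at most $\operatorname{ord}x$ components. The homeomorphism
$$z\longmapsto 2(1-\kappa(z))\,z/|z|$$
sends $A_{1/2}$ onto $\Omega^\times$ and the sets $A_s$ onto the punctured round discs. It carries $p\circ H$ to the required map. ∎

### 2. A dendrite filling the cube

We use cuts at pairwise distinct positions, in the spirit of Lebesgue's brick coverings [6]. At the same time we grow a tree that meets every box in a connected set.

**Proposition 12.** *For each $d\ge2$ there are a dendrite $X$ and a continuous surjection $p:X\to[0,1]^d$ satisfying (3) with $k=d+1$, such that every point over the boundary of the cube is an endpoint.*

*Proof.* **Boxes and trees.** Start from $\mathcal P_0=\{[0,1]^d\}$. To obtain $\mathcal P_{j+1}$ from $\mathcal P_j$, choose a longest side among all the boxes, and cut its box perpendicularly in the middle third of that side. The cut is $\{u_i=c\}$, where $u_1,\dots,u_d$ are the coordinates and $c$ is an irrational number not used before. The maximal diameter of the boxes tends to zero.

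A cut raises the number of closed boxes containing a point $m$ by at most one, and only if $m_i=c$. This happens at most once for each coordinate. Therefore
$$\text{each point lies in at most }d+1\text{ boxes of }\mathcal P_j. \tag{4}$$

We construct increasing finite trees $T_j$ in the open cube, with axis-parallel edges, rational vertices and degrees at most 3. They will satisfy:

> (∗) For each $B\in\mathcal P_j$, the set $T_j\cap B$ is nonempty, and any two of its points are joined in it by a path that is monotone in every coordinate.

Let $T_0$ be one such edge. Suppose the next step cuts $B$ along $\{u_i=c\}$. A coordinatewise monotone path between two points of a box stays in that box. So if both halves meet $T_j$, we can take $T_{j+1}=T_j$.

Otherwise, say the half $\{u_i\ge c\}$ misses $T_j$. Consider a point where $u_i$ is maximal on $T_j\cap B$. If an edge orthogonal to the $i$-th axis passes through it, move along this edge to a rational point of degree 2 in $\operatorname{int}B$. This is possible because no coordinate of a vertex is the position of a face. If there is no such edge, the maximum point is a leaf, so it is rational and lies in $\operatorname{int}B$.

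In both cases we obtain a rational maximum point $a\in\operatorname{int}B$ of degree at most 2. Add an edge from $a$, in the direction of increasing $u_i$, to a rational interior point of the empty half. This edge lies in $\operatorname{int}B$ and meets $T_j$ only at $a$. By maximality of $u_i(a)$, monotone paths to $a$ in $T_j\cap B$ remain monotone when prolonged along it. Thus (∗) is preserved.

**The limit.** Let $T_{j+1}\to T_j$ collapse the new edge, if there is one, to its point of attachment. By (T4), the inverse limit $X$ is a dendrite. Write its points as $x=(x_j)$. Identify $T=\bigcup_jT_j$ with the set of eventually constant sequences, which is dense and connected in $X$.

Every point outside $T$ is therefore an endpoint. If $x\in T$, then $T\setminus\{x\}$ is a union of at most three connected sets. It meets every component of $X\setminus\{x\}$, since these components are open. So $\operatorname{ord}x\le3$.

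An *address* of $x$ is a decreasing sequence of boxes $B_j\in\mathcal P_j$ with $x_j\in B_j$. If $x_{j+1}$ lies in a box of $\mathcal P_{j+1}$, then $x_j$ lies in the box of $\mathcal P_j$ containing it, because the new edge is interior to the box being cut. By König's lemma, every point has an address.

It follows that $p(x)=\lim_jx_j$ exists and that the convergence is uniform. So $p$ is continuous. Its image is compact and contains the dense set $T$, so $p$ is onto.

**Counting.** Two distinct points $x,y$ cannot share an address. Indeed, if $x_j\ne y_j$, then for every $l\ge j$ the arc of $T_l$ from $x_l$ to $y_l$ passes through $x_j$ and $y_j$. By (∗), this arc would lie in the common box $B_l$, whose diameter tends to zero.

By (4), at most $d+1$ decreasing sequences of boxes shrink to a given point $m$. If $m\notin T$, it therefore has at most $d+1$ preimages, and all are endpoints. This covers the boundary of the cube.

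If $m\in T$, every sequence shrinking to $m$ is an address of the point $m\in T\subset X$. That point is then the only preimage, and its order is at most $3\le d+1$. ∎

### 3. Proof of the upper bound

Decompose $M$ into dual cells as in (T6), and let $G$ be the connected graph formed by the vertices and edges. Choose a spanning tree of $G$. Detach each remaining edge from one of its two vertices, giving it a free end. This produces a locally finite tree $G'$. With the free ends removed, $G'$ maps bijectively onto $G$.

For each closed cell $\Delta$ of dimension $d\ge2$, choose a point $a_\Delta$ interior to one of its edges, with all these points distinct. Identify $\Delta$ with $[0,1]^d$, and take a dendrite $X_\Delta\to\Delta$ from Proposition 12. Glue one point of $X_\Delta$ over $a_\Delta$ to the point of $G'$ over $a_\Delta$.

The resulting space $Y$ maps continuously to $M$. It consists of countably many compact pieces, namely the edges of $G'$ and the dendrites $X_\Delta$. Each piece meets finitely many others, and the gluing creates no cycle.

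Give the $i$-th piece a tree metric of diameter $2^{-i}$, and let $X$ be the completion of $Y$ for the induced path metric. Then $X$ is a compact metric tree, hence a dendrite. The set $Y$ is open in $X$, and the added points are endpoints.

Let $Z$ consist of the added points, the free ends, and the points of each $X_\Delta$ lying over $\partial\Delta$. This set is closed by local finiteness. All its points are endpoints, except for the gluing points. Thus $X^\circ$ consists of $G'$ without its free ends, together with the points of each $X_\Delta$ over the open cell. It maps continuously onto $M$, and the sum in (3) is

- at most $n+1$ at a vertex of $G$;
- 2 or 3 at an interior point of an edge;
- at most $d+1$ at a point of an open cell of dimension $d\ge2$.

Since $n\ge2$, all these numbers are at most $n+1$. Proposition 11 gives an exhaustive map with $\rho(F)\le n+1$. Together with Proposition 10, this completes the proof of Theorem 1. ∎
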